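# Robust multifractality of many-body ground states in generic product bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground states of interacting spin systems are believed to be multifractal, with dimensions $D_q$ that depend on the moment $q$. Random-matrix proxies such as the $\beta$ ensemble reproduce their non-ergodicity with a single dimension. We prove that a single non-trivial dimension is impossible in a generic product basis. Here generic means that the sites are rotated independently, each with a law that has a uniform component on a ball in the unitary group. The radius of the ball and the weight of this component are arbitrary but independent of the system size. For every pure or mixed state, the mean of $D_q$ then decreases strictly wherever it is below one, with a bound uniform in the size, and $D_q$ concentrates around its mean. We deduce that the ground and anti-ground states are multifractal in such bases, and have exponentially small mean overlap, for every Hamiltonian with bounded few-body terms, bounded degree and extensive infinite-temperature energy variance. Multifractality also holds in the computational basis when the terms are independent and have densities bounded above and below on the unit ball. This proves a form of the conjecture of Atas and Bogomolny for these two notions of genericity.

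## I. Introduction

Eigenstates in the middle of the spectrum of a chaotic many-body Hamiltonian are expected to resemble random vectors, whose fractal dimensions $D_q$ all equal one [1–3]. States at the spectral edges behave differently. After the entropy computations of Ref. [4], Atas and Bogomolny [5] found that the ground states of the standard spin chains have dimensions that lie below one and vary with $q$. Their evidence consists of exact formulas at special values of $q$ or of the couplings, and of numerics elsewhere. They conjectured that multifractality is generic in a large class of many-body models with local interactions. Numerical work on spin and boson systems supports this picture [6–8].

Non-ergodicity alone does not imply multifractality. Eigenvectors of the Rosenzweig–Porter model have a single dimension for $q>1/2$ [9], and sparse random states have one for all $q>0$ [10]. Das, Ghosh and Khaymovich [11] used the tridiagonal $\beta$ ensemble as a proxy for a many-body Hamiltonian in the Krylov basis. They found a ground state whose dimension is one third of the bulk value. In the non-ergodic phase, one exponent governs its decay length, inverse participation ratio and peak intensity. Their work raises two questions about the many-body systems themselves. Is the non-ergodicity of the ground state equally robust there, and can a single dimension describe it?

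The general results known to us bound the size of $D_q$, from below by entanglement [10] and from above by few-body observables [12]. Non-flatness of the wave function averaged over a Clifford orbit has been related to nonstabilizerness [13]. None of these results gives a general gap between the dimensions at different $q$. To our knowledge, proofs of multifractality have concerned particular models, such as the solvable chains of Ref. [5] and the single-particle systems of Ref. [14].

In this work we answer both questions for product bases with independent, continuous randomness on each site, which may be arbitrarily weak but is fixed as the system grows. The main result, Theorem 1, involves no Hamiltonian: in such a basis, *every non-ergodic state is multifractal*. Theorem 2 shows that eigenstates of bounded-degree local Hamiltonians at non-zero energy density are non-ergodic for all $q>0$, and hence multifractal. No gap, geometry, integrability or sign structure is assumed. Theorem 3 transfers the conclusion for the edge states to the computational basis when the couplings are random with densities bounded above and below. We make no claim about a prescribed Hamiltonian in a prescribed basis, where the conclusion can fail.

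The closest mathematical precedent is the work of Eldan and Lee [15], refined by Lehec [16]. They use an adapted perturbation to show that a semi-log-convex density on Gaussian space cannot concentrate near one large value, and we borrow this idea. Quantum probabilities have zeros and are not semi-log-convex, so we use the holomorphy of the amplitudes instead. We must also produce fluctuations within a typical basis, as opposed to fluctuations between bases. This requires a perturbation that nearly preserves the law of the basis.

Section II fixes the setting. Section III treats arbitrary states, and Sec. IV treats eigenstates of local Hamiltonians. Section V concludes, and three auxiliary lemmas are proved in the appendices.

## II. Model

### A. Fractal dimensions and generic bases

Consider $L$ sites of local dimension $d\ge2$, and put $N=d^L$. A product basis is specified by $U=(U_1,\dots,U_L)\in \mathrm U(d)^L$. Its vectors are $|u\rangle=\bigotimes_n|u_n\rangle$, where $|u_n\rangle=U_n|s_n\rangle$ and $s\in\{1,\dots,d\}^L$. For a density matrix $\rho$, the intensities and the finite-size fractal dimensions are defined by

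$$
p_U(s)=\langle u|\rho|u\rangle,\qquad \sum_s p_U(s)^q=N^{(1-q)D_q(U)}. \tag{1}
$$

At $q=0,1,\infty$ we define $D_q$ by continuity. The function $q\mapsto D_q$ is non-increasing and takes values in $[0,1]$.

**Definition.** Let $0<\eta\le1$ and $r>0$. A random product basis is *$(\eta,r)$-generic* if the $U_n$ are independent and the law $\pi_n$ of $U_n$ dominates $\eta$ times the normalized Haar measure on some ball $\Omega_n=\{U:\|U-V_n\|<r\}$, with $V_n\in\mathrm U(d)$.

Independent Haar rotations are one example. Another is obtained from any fixed product basis by selecting each site with probability $\eta$ and giving it a uniform random rotation of size less than $r$. An overline denotes the average over the basis.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line. They never depend on $L$, $\rho$ or $q$.

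We use McDiarmid's inequality [17] in the following form. If a function $F$ of $L$ independent variables changes by at most $b$ when one variable is changed, then $\ln\mathbb E e^{\lambda(F-\mathbb EF)}\le\lambda^2Lb^2/8$ and $\mathbb P(|F-\mathbb EF|>t)\le2e^{-2t^2/(Lb^2)}$.

### B. Local Hamiltonians

We call a Hamiltonian *$(k,\Delta)$-local* if

$$
H=\sum_a h_a,\qquad h_a=h_a^\dagger,\qquad \operatorname{Tr}h_a=0,\qquad \|h_a\|\le1, \tag{2}
$$

where $h_a$ acts on a set $S_a$ of at most $k$ sites and each site lies in $S_a$ for at most $\Delta$ indices $a$. Infinite temperature corresponds to zero energy. With $\operatorname{tr}=N^{-1}\operatorname{Tr}$, the energy variance at infinite temperature is $\operatorname{tr}H^2$.

As in Ref. [11], $\Psi^-$ and $\Psi^+$ denote a ground state and an anti-ground state, with the lowest and highest energies $E^-$ and $E^+$. Their overlap in a given basis is $\mathcal M=\sum_s|\langle u|\Psi^-\rangle\langle u|\Psi^+\rangle|$.

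## III. Arbitrary state in a generic basis

### A. Fractal dimensions

For $0\le q<q'\le\infty$, put $\omega(q,q')=\frac1{1+q}-\frac1{1+q'}$.

**Theorem 1.** *There is $c=c(d,\eta,r)>0$ such that, for every $L$, every state $\rho$ and every $(\eta,r)$-generic basis,*

$$
\overline D_q-\overline D_{q'}\ \ge\ c\,(1-\overline D_{q'})^6\,\omega(q,q'),\qquad 0\le q<q'\le\infty. \tag{3}
$$

*Moreover, for $0<t\le1$,*

$$
\mathbb P\Big(\sup_{q\in[0,\infty]}|D_q-\overline D_q|>t\Big)\le\frac8t\,e^{-Lt^2/2}. \tag{4}
$$

Take any sequence of states along which $\overline D_q$ converges pointwise as $L\to\infty$. By Eq. (3), the limit equals one below some $q_c\in[0,\infty]$ and decreases strictly above it. It has no plateau below one. In particular, the relation $D_2=D_\infty<1$, observed for the ground state of the $\beta$ ensemble [11], cannot hold for any sequence of states in generic product bases.

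### B. Role of the assumptions

Site-dependent randomness cannot be replaced by one common rotation. A product of two-site singlets has $D_q=1/2$ for all $q$ whenever all $U_n$ are equal. This is the ground state of decoupled antiferromagnetic dimers.

Continuous randomness cannot be replaced by arbitrary discrete randomness. Measure each spin of the all-up state along $x$ or $z$ with equal probability. The distribution $p_U$ is then uniform on its support, and $D_q\to1/2$ for all $q$.

Random rotations do not by themselves create multifractality, because amplitudes interfere. For a Haar-random state all $D_q$ tend to one in a generic basis. The right side of Eq. (3) must therefore vanish at $\overline D_{q'}=1$.

Finally, the order $1/q$ at $q'=\infty$ is optimal, since every distribution satisfies $D_q-D_\infty\le1/(q-1)$ for $q>1$.

### C. Analytical consideration

The idea of the proof is as follows. If $D_q$ barely varies with $q$, the configurations that dominate the $q$th moment have nearly equal intensities. We move them by a map that changes volume at first order. Holomorphy forces the intensities to compensate for this change. The moved configurations then carry comparable total weight at a different intensity, which makes $D_q$ vary.

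In this subsection, constants depend only on $d,\eta,r$.

#### 1. Concentration

Let

$$
R_q(U)=(1-D_q(U))\ln N. \tag{5}
$$

The distribution of the outcomes on the sites other than $n$ does not depend on $U_n$. Adding one $d$-valued outcome increases any Rényi entropy by an amount between $0$ and $\ln d$. Hence *changing one $U_n$ changes $R_q$ by at most $\ln d$*, and $D_q$ by at most $1/L$.

McDiarmid's inequality gives $\mathbb P(|D_q-\overline D_q|>t/2)\le2e^{-Lt^2/2}$. The function $\overline D_q$ is continuous on $[0,\infty]$. We can therefore choose at most $4/t$ points, including $0$ and $\infty$, such that it drops by at most $t/2$ between consecutive points. A union bound and monotonicity prove Eq. (4).

#### 2. Sequential measurement

Attach to each site a label $\ell_n\in\{0,1\}$. With probability $\eta$ we have $\ell_n=1$ and $U_n$ is uniform on $\Omega_n$. Otherwise $U_n$ is drawn from the remaining part of $\pi_n$. Put $x_n=(\ell_n,U_n,s_n)$. Let $dx$ be the product probability measure under which $(\ell_n,U_n)$ has this law and $s_n$ is independent and uniform.

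With $\Pi_n=d\,|u_n\rangle\langle u_n|$, the joint density of the basis and the measurement outcome is

$$
Q(x)=\operatorname{Tr}\big[\rho\,\Pi_1\otimes\cdots\otimes\Pi_L\big]=Np_U(s).
$$

Let $\varrho_n=\varrho_n(x_{<n})$ be the state of site $n$ after the earlier sites have been measured. It is the partial trace of $\rho\,(\Pi_1\otimes\cdots\otimes\Pi_{n-1}\otimes\mathbb 1)$ over all sites but $n$, normalized to unit trace. If the trace vanishes we set $\varrho_n=\mathbb 1/d$.

Since $\int\Pi_n\,dx_n=\mathbb 1$, the conditional law $P_n$ of $x_n$ given $x_{<n}$ under $Q\,dx$ has a simple form. The pair $(\ell_n,U_n)$ has its original law, and $s_n=s$ has probability $M_{ss}$, where $M=U_n^\dagger\varrho_nU_n$.

Fix $q>0$ with $\delta=q-1\ne0$. Define

$$
\mu(x)=Q(x)^qe^{-\delta R_q(U)},
$$

and write $\langle\cdot\rangle$ for the average under $\mu\,dx$. For each $U$, the mean of $\mu$ over $s$ is one. Thus $\mu$ is a probability density under which the basis keeps its original law. Differentiating $\delta R_q=\ln(N^{-1}\sum_sQ^q)$ in $q$ shows that the relative entropy of $\mu$ with respect to $Q$ is

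$$
\mathcal K=\Big\langle\ln\frac\mu Q\Big\rangle=\delta\big(\langle\ln Q\rangle-\overline R_q\big)=\delta^2\,\frac{d\overline R_q}{dq}. \tag{6}
$$

These averages are finite and the differentiation is allowed, because $0\le Q\le N$ and $\sum_sQ^q\ge1$. Our aim is a lower bound on $\mathcal K$.

Let $\tau_n(x_{<n})$ be the total variation distance between $P_n$ and the conditional law of $x_n$ under $\mu$. As in Marton's method [18], the chain rule for relative entropy and Pinsker's inequality give

$$
\sum_n\langle\tau_n^2\rangle\le\mathcal K/2,\qquad \sum_n\langle\tau_n\rangle\le\sqrt{\mathcal KL}. \tag{7}
$$

Put $\xi_n=\|\varrho_n-\mathbb 1/d\|_2$. The quantity $\ln Q$ is the sum over sites of $\ln(dM_{s_ns_n})$, and each summand is at most $dM_{s_ns_n}-1$. This variable has modulus at most $d\xi_n$. Its mean under $P_n$ is the average over $U_n$ of $d\sum_s(M_{ss}-1/d)^2$, which is at most $d\xi_n^2$. Its conditional mean under $\mu$ is therefore at most $d\xi_n^2+2d\xi_n\tau_n$. By Eq. (7),

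$$
\langle\ln Q\rangle\le2d\sum_n\langle\xi_n^2\rangle+d\,\mathcal K/2. \tag{8}
$$

#### 3. Deformation of the basis

We need the following single-site construction, proved in Appendix A. Let $\Omega\subset\mathrm U(d)$ be a ball of radius $r$, with normalized Haar measure $dU$.

**Lemma 1.** *There is $\varepsilon_0=\varepsilon_0(d,r)\in(0,1/2]$ with the following property. For every state $\varrho$ on $\mathbb C^d$, outcome $s$ and $\zeta=\varepsilon e^{i\varphi}$ with $0<\varepsilon\le\varepsilon_0$, there is a diffeomorphism $T_{s,\zeta}$ of $\Omega$, depending smoothly on $(\varrho,\zeta)$, such that, with $M=U^\dagger\varrho U$:*

*(a) The logarithm of its Jacobian is $\alpha_s(U)\operatorname{Re}\zeta+\alpha'_s(U)\operatorname{Im}\zeta+O(\varepsilon^2)$, where $\alpha_s,\alpha_s'$ are bounded by $C$ and independent of $\zeta$.*

*(b) The number $\gamma(\varrho)=-\sum_s\int M_{ss}\alpha_s\,dU$ satisfies $c\,\|\varrho-\mathbb 1/d\|_2^2\le\gamma(\varrho)\le C$.*

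*(c) If $U$ is uniform on $\Omega$ and $s$ has conditional probabilities $M_{ss}$, then the law of $T_{s,\zeta}(U)$ is within $C(|\operatorname{Im}\zeta|+\varepsilon^2)$ of uniform in total variation.*

*(d) $T_{s,\zeta}(U)|s\rangle=m\,\big(U|s\rangle+e^{i\varphi}|y\rangle\big)$, where the number $m\in[\cos\varepsilon,1]$ and the vector $|y\rangle$ do not depend on $\varphi$.*

*All constants depend only on $d$ and $r$.*

Define $\Phi_\zeta x$ by replacing $U_n$ with $T_{s_n,\zeta}(U_n)$ at every site with $\ell_n=1$. The map at site $n$ uses the state $\varrho_n(x_{<n})$ computed from the *original* configuration. Labels and outcomes are unchanged.

Let $J_\zeta(x)$ be the product of the single-site Jacobians. The $n$th component of $\Phi_\zeta x$ depends only on $x_{\le n}$. Changing variables in the order $x_L,\dots,x_1$ therefore gives

$$
\int F(\Phi_\zeta x)J_\zeta(x)\,dx=\int F(x)\,dx\qquad\text{for all }F\ge0. \tag{9}
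$$

We follow three quantities:

$$
A(\zeta)=\Big\langle\ln\frac{Q(\Phi_\zeta x)}{Q(x)}\Big\rangle,\qquad
\Lambda(\zeta)=\langle\ln J_\zeta\rangle,\qquad
B(\zeta)=\langle R_q(\Phi_\zeta x)\rangle-\overline R_q .
$$

The last two are finite. The first is bounded above and may equal $-\infty$.

*Normalization.* By Eq. (9), both $\mu(\Phi_\zeta x)J_\zeta/\mu(x)$ and $Q(\Phi_\zeta x)J_\zeta/\mu(x)$ have $\mu$-average at most one. Jensen's inequality yields

$$
qA+\Lambda-\delta B\le0,\qquad \Theta:=\mathcal K-A-\Lambda\ge0. \tag{10}
$$

*Holomorphy.* Fix $\varepsilon$ and a configuration $x$ with $Q(x)>0$. By Lemma 1(d),

$$
Q(\Phi_\zeta x)=N\Big(\prod_nm_n^2\Big)\|\mathcal P(e^{i\varphi})\|^2,\qquad
\mathcal P(z)=\sqrt\rho\,\bigotimes_n\big(|u_n\rangle+z|y_n\rangle\big),
$$

with $m_n=1$ and $y_n=0$ at unmoved sites. Since $\mathcal P$ is a vector-valued polynomial, $\ln\|\mathcal P\|^2$ is subharmonic. Its mean on the unit circle is at least $\ln\|\mathcal P(0)\|^2=\ln(Q(x)/N)$. Averaging over $x$, we get

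$$
\frac1{2\pi}\int_0^{2\pi}A(\varepsilon e^{i\varphi})\,d\varphi\ \ge\ 2L\ln\cos\varepsilon\ \ge\ -C\varepsilon^2L. \tag{11}
$$

*Change of volume.* Put $\Gamma=\eta\sum_n\langle\gamma(\varrho_n)\rangle$. Under $P_n$ the mean of $\ell_n\alpha_{s_n}(U_n)$ is $-\eta\gamma(\varrho_n)$. Its conditional mean under $\mu$ differs from this by at most $C\tau_n$. Lemma 1(a) and Eq. (7) give

$$
\Lambda=\Lambda_1\operatorname{Re}\zeta+\Lambda_2\operatorname{Im}\zeta+O(\varepsilon^2L),\qquad
|\Lambda_1+\Gamma|\le C\sqrt{\mathcal KL},\qquad |\Lambda_2|\le CL, \tag{12}
$$

where $\Lambda_1$ and $\Lambda_2$ do not depend on $\zeta$.

*Law of the moved basis.* Let $U'$ be the basis in $\Phi_\zeta x$. By Lemma 1(c), the conditional law of $U'_n$ given $x_{<n}$ under $\mu$ is within $\tau_n+C(|\operatorname{Im}\zeta|+\varepsilon^2)$ of $\pi_n$ in total variation.

Let $R^{(n)}(U'_1,\dots,U'_n)$ be $R_q$ with its remaining arguments averaged over $\pi_{n+1},\dots,\pi_L$. This function varies by at most $\ln d$ in $U'_n$, and its $\pi_n$-average is $R^{(n-1)}$. Since $x_{<n}$ determines $U'_{<n}$,

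$$
\big|\langle R^{(n)}-R^{(n-1)}\rangle\big|\le C\big(\langle\tau_n\rangle+|\operatorname{Im}\zeta|+\varepsilon^2\big).
$$

We have $R^{(0)}=\overline R_q$ and $R^{(L)}=R_q(U')$. Summing over $n$ gives

$$
|B|\le C\big(\sqrt{\mathcal KL}+|\operatorname{Im}\zeta|\,L+\varepsilon^2L\big). \tag{13}
$$

#### 4. Differential inequality

The linear terms in Eq. (12) average to zero over $\varphi$. Together with Eq. (11), this shows that the mean of $\Theta$ over $\varphi$ is at most $\mathcal K+C\varepsilon^2L$.

Let $0<w\le1/2$. The arc on which $|\sin\varphi|\le w$ and $\delta\cos\varphi>0$ has length at least $2w$. Since $\Theta\ge0$ on the whole circle, this arc contains an angle with

$$
\Theta\le\frac\pi w\big(\mathcal K+C\varepsilon^2L\big).
$$

Fix that angle, at which $A$ is finite. Substituting $A=\mathcal K-\Lambda-\Theta$ into the first inequality of Eq. (10) gives

$$
-\delta\Lambda\le q\Theta-q\mathcal K+\delta B\le q\Theta+|\delta||B|.
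$$

On the other hand, $|\cos\varphi|\ge1/2$, so Eq. (12) gives

$$
-\delta\Lambda\ge|\delta|\big(\varepsilon\Gamma/2-C\varepsilon\sqrt{\mathcal KL}-C\varepsilon wL-C\varepsilon^2L\big).
$$

Put $\kappa=\mathcal K/L$, $g=\Gamma/L$ and $\vartheta=|\delta|/(1+q)\le1$. We combine the last three displays with Eq. (13), divide by $|\delta|L$, and use $q/|\delta|\le1/\vartheta$. The result is

$$
\varepsilon g\le C_*\Big(\sqrt\kappa+\varepsilon w+\frac{\kappa+\varepsilon^2}{\vartheta w}\Big)
\qquad\text{for all }0<\varepsilon\le\varepsilon_0,\quad 0<w\le\tfrac12. \tag{14}
$$

If $g>0$, choose $w=g/(4C_*)$ and $\varepsilon=\vartheta w^2$. Since $g$ is bounded, both choices are admissible after enlarging $C_*$. Equation (14) becomes

$$
2\vartheta w^3\le\sqrt\kappa+\frac\kappa{\vartheta w}.
$$

One of the two terms on the right is at least $\vartheta w^3$, and in either case $\kappa\ge\vartheta^2w^6$. By Eq. (6),

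$$
v:=\frac{(1+q)^2}L\,\frac{d\overline R_q}{dq}=\frac\kappa{\vartheta^2}\ \ge\ c\,g^6.
$$

This also holds when $g=0$.

It remains to compare $g$ with $\overline R_q$. Equations (6) and (8) and Lemma 1(b) give

$$
\frac{\overline R_q}L=\frac{\langle\ln Q\rangle}L-\frac\kappa\delta\le Cg+C\kappa+\frac\kappa{|\delta|}\le Cv^{1/6}+Cv,
$$

because $\kappa\le v$ and $\kappa/|\delta|\le v$. Since $\overline R_q/L\le\ln d$, it follows that $v\ge c(\overline R_q/L)^6$. In terms of the dimensions,

$$
-\frac{d\overline D_q}{dq}\ \ge\ c\,\frac{(1-\overline D_q)^6}{(1+q)^2},\qquad q>0,\quad q\ne1. \tag{15}
$$

Now let $0\le q<q'\le\infty$. If $1-\overline D_q\ge\frac12(1-\overline D_{q'})$, integrating Eq. (15) from $q$ to $q'$ gives Eq. (3). Otherwise $\overline D_q-\overline D_{q'}\ge\frac12(1-\overline D_{q'})$, which also gives Eq. (3). This completes the proof of Theorem 1. ∎

## IV. Ground state of a local Hamiltonian

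### A. Ground-state fractal dimensions and overlap

We call a function $F:[0,\infty]\to[0,1]$ *$c$-multifractal* if

$$
c\le F_q\le1-c\min(q,1),\qquad F_q-F_{q'}\ge c\min(q',1)^6\,\omega(q,q') \tag{16}
$$

for all $q\in[0,\infty]$ and all $q'>q$. The three inequalities describe a state that is extended, non-ergodic at every $q>0$, and has strictly decreasing dimensions.

**Theorem 2.** *Let $H$ be $(k,\Delta)$-local, let the basis be $(\eta,r)$-generic, and let $\sigma>0$. There is $c=c(d,\eta,r,k,\Delta,\sigma)>0$ such that the following hold.*

*(i) For every state supported in an eigenspace of $H$ with energy $|E|\ge\sigma L$, the function $\overline D_q$ is $c$-multifractal.*

*(ii) If $\operatorname{tr}H^2\ge\sigma L$, then $\overline D_q$ is $c$-multifractal for every ground state and every anti-ground state, and $\overline{\mathcal M}\le e^{-cL}$.*

By Eq. (4), the dimensions in a single random basis satisfy the same bounds up to errors that vanish in probability as $L\to\infty$. Part (ii) also shows that the almost perfect overlap of $\Psi^\pm$, found in the $\beta$ ensemble at large $\beta$ [11], does not occur for these Hamiltonians in generic product bases.

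### B. Random couplings in the computational basis

Rotating the basis is equivalent to conjugating $H$. If $\|U_n-\mathbb 1\|<r$ for all $n$, conjugation changes each term by at most $2kr$. Theorem 2(ii) therefore already gives arbitrarily small random local perturbations of $H$ whose ground states are multifractal in the computational basis. The next result treats independent couplings.

**Theorem 3.** *Let the sets $S_a$ be distinct and have exactly $k$ sites, with each site lying in at least one and at most $\Delta$ of them. Let $\nu$ be the uniform law on traceless Hermitian $k$-site operators of norm at most one. Suppose that the $h_a$ are independent and have densities $g_a$ with respect to $\nu$ satisfying $K^{-1}\le g_a\le K$.*

*There is $c=c(d,k,\Delta,K)>0$ such that, for $0<t\le1$, the following holds with probability at least $1-e^{-cL}-16t^{-1}e^{-Lt^2/2}$. For each of $\Psi^-$ and $\Psi^+$, the function $D_q$ in the computational basis is uniformly within $t$ of some $c$-multifractal function.*

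For example, take any Hamiltonian of the form (2) on these sets. Add to each term isotropic traceless Gaussian noise of arbitrarily small fixed width, conditioned on the resulting term having norm at most one.

### C. Analytical consideration

The mean energy alone cannot give $D_q<1$ for $q<1$. An equal mixture of a ground state and the maximally mixed state has extensive energy, yet $D_q\to1$ for $q<1$. We use the eigenvalue equation to exclude such an ergodic component.

#### 1. An estimator of the energy

For a bounded function $F(x)$, put

$$
\mathcal A(F)=\int F(x)\,\Pi_1\otimes\cdots\otimes\Pi_L\,dx,
$$

so that $\int FQ\,dx=\operatorname{Tr}\rho\mathcal A(F)$. The map $\mathcal A$ is positive, satisfies $\mathcal A(1)=\mathbb 1$, and factorizes over functions of disjoint sets of sites.

We invert the single-site measurement, as in classical shadow tomography [19]. On Hermitian matrices define

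$$
\mathcal F_n(O)=\sum_s\int\langle u|O|u\rangle\,|u\rangle\langle u|\,d\pi_n(U),\qquad |u\rangle=U|s\rangle .
$$

A Hermitian form that vanishes on an open set of unit vectors is zero. By genericity and compactness, $\operatorname{Tr}O\mathcal F_n(O)\ge c\|O\|_2^2$. Conjugation shows that $c$ is independent of the center of $\Omega_n$. Thus the maps $\mathcal F_n^{-1}$ are uniformly bounded.

Let $f_a(x)$ be the expectation of $\big(\bigotimes_{n\in S_a}\mathcal F_n^{-1}\big)(h_a)$ in the vector $\bigotimes_{n\in S_a}|u_n\rangle$, and put $f=\sum_af_a$. Then

$$
|f_a|\le C,\qquad \mathcal A(f_a)=h_a,\qquad \int f_a\,dx=\operatorname{tr}h_a=0.
$$

We claim that, for a state supported in the eigenspace of energy $E$ and for $|\lambda|\le1$,

$$
\int Qe^{\lambda f}dx\le e^{\lambda E+C\lambda^2L},\qquad \int e^{\lambda f}dx\le e^{C\lambda^2L}. \tag{17}
$$

The second bound is McDiarmid's inequality. By linearity, it suffices to prove the first for a pure eigenstate $\psi$. Put $Z(\lambda)=\langle\psi|\mathcal A(e^{\lambda f})|\psi\rangle$.

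For fixed $a$, let $f^{(a)}$ be the sum of those $f_b$ with $S_b\cap S_a=\emptyset$. Then $|f-f^{(a)}|\le C$. The positive operator $W_a=\mathcal A(e^{\lambda f^{(a)}})$ acts trivially on $S_a$, so it commutes with $h_a$. It satisfies

$$
\mathcal A(f_ae^{\lambda f^{(a)}})=h_aW_a,\qquad h_aW_ah_a\le W_a\le C\mathcal A(e^{\lambda f}).
$$

The difference $\epsilon_a=e^{\lambda f}-e^{\lambda f^{(a)}}$ obeys $|\epsilon_a|\le C|\lambda|e^{\lambda f^{(a)}}$, and

$$
\mathcal A(f_ae^{\lambda f})-h_a\mathcal A(e^{\lambda f})=\mathcal A(f_a\epsilon_a)-h_a\mathcal A(\epsilon_a).
$$

The expectation in $\psi$ of the first term on the right has modulus at most $C|\lambda|Z$. For the second term, the Cauchy–Schwarz inequality gives

$$
|\langle h_a\psi|\mathcal A(\epsilon_a)|\psi\rangle|\le C|\lambda|\,\langle\psi|h_aW_ah_a|\psi\rangle^{1/2}\langle\psi|W_a|\psi\rangle^{1/2}\le C|\lambda|Z.
$$

We sum over the at most $\Delta L$ terms and use $H\psi=E\psi$. This gives $|Z'-EZ|\le C|\lambda|LZ$. Integrating from $Z(0)=1$ proves Eq. (17).

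#### 2. Proof of Theorem 2

Let $0<q\le1/2$ and $|\lambda|\le1$. Jensen's and Hölder's inequalities, followed by Eq. (17), give

$$
e^{-(1-q)\overline R_q}\le\int Q^qdx\le\Big(\int Qe^{\lambda f}dx\Big)^q\Big(\int e^{-q\lambda f/(1-q)}dx\Big)^{1-q}\le e^{q(\lambda E+C\lambda^2L)}.
$$

We may assume $C\ge\Delta$. Since $|E|\le\Delta L$, the choice $\lambda=-E/(2CL)$ is then admissible. It yields $\overline R_q\ge qE^2/(4CL)$. By monotonicity in $q$,

$$
1-\overline D_q\ge c\min(q,1)\,(E/L)^2\qquad\text{for all }q\in[0,\infty]. \tag{18}
$$

For $|E|\ge\sigma L$, Eqs. (18) and (3) give the last two inequalities of Eq. (16).

For the first inequality, Eq. (3) implies $\overline D_2\ge\overline D_\infty+c(1-\overline D_\infty)^6$. The right side is bounded below by a positive constant. Moreover $D_q\ge D_\infty\ge D_2/2$, because $\max_sp_U(s)^2\le\sum_sp_U(s)^2$. This proves part (i).

For part (ii) we need the extensivity of the extreme energies. Bounds of this kind are known [20], and Appendix B proves the version used here.

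**Lemma 2.** *A $(k,\Delta)$-local Hamiltonian satisfies $E^+\ge c\operatorname{tr}H^2$ and $E^-\le-c\operatorname{tr}H^2$, with $c=c(k,\Delta)>0$.*

Part (i) therefore applies to both edges. If $Q^\pm$ are the densities of $\Psi^\pm$, then for $0<\lambda\le1$ Eq. (17) gives

$$
\overline{\mathcal M}=\int\sqrt{Q^+Q^-}\,dx\le\Big(\int Q^+e^{-\lambda f}dx\int Q^-e^{\lambda f}dx\Big)^{1/2}\le e^{-\lambda(E^+-E^-)/2+C\lambda^2L}.
$$

A small constant $\lambda$ gives $\overline{\mathcal M}\le e^{-cL}$. ∎

#### 3. Proof of Theorem 3

The spectrum is almost surely simple. Indeed, the discriminant of $H$ is a polynomial in the couplings, and it is non-zero for suitable on-site fields. Hence $\Psi^\pm$ are unique up to a phase.

Sample independent $\tilde h_a$ from $\nu$ and independent Haar unitaries $U_n$. Reweight their joint law by

$$
G=\prod_ag_a\big(U_{S_a}^\dagger\tilde h_aU_{S_a}\big),\qquad U_{S_a}=\bigotimes_{n\in S_a}U_n .
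$$

The law $\nu$ is invariant under conjugation. Thus $G$ is a probability density, and the operators $h_a=U_{S_a}^\dagger\tilde h_aU_{S_a}$ have the joint law required in the theorem. The intensities of an eigenstate of $H$ in the computational basis equal those of the corresponding eigenstate of $\tilde H=\sum_a\tilde h_a$ in the basis $U$.

Given $\tilde h$, the $U_n$ are dependent. The following lemma, proved in Appendix C, removes this difficulty.

**Lemma 3.** *Let $U$ have Haar density proportional to $\prod_aG_a$, where $G_a$ depends only on $(U_n)_{n\in S_a}$ and $K^{-1}\le G_a\le K$. Then its law is a mixture over $V$ of the product laws $\bigotimes_n[(1-\eta)\delta_{V_n}+\eta\,\mathrm{Haar}]$, with $\eta=(4k\Delta K^{2\Delta})^{-1}$.*

Conditionally on $\tilde h$ and $V$, the basis is therefore $(\eta,3)$-generic.

It remains to bound $\operatorname{tr}\tilde H^2=\operatorname{tr}H^2$ from below. In the orthogonal decomposition of Appendix B, the component $H_{S_a}$ comes from $h_a$ alone, because the sets are distinct and of equal size. The variables $\operatorname{tr}H_{S_a}^2$ are thus independent, lie in $[0,1]$, and have means bounded below by a positive constant. There are at least $L/k$ of them, and their sum is at most $\operatorname{tr}H^2$. By the one-sided Hoeffding inequality, $\operatorname{tr}H^2\ge\sigma L$ with probability at least $1-e^{-cL}$, for some $\sigma=\sigma(d,k,K)>0$.

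On this event, we apply Theorem 2(ii) and Eq. (4) to both edge states of $\tilde H$, conditionally on $\tilde h$ and $V$. ∎

## V. Conclusions

In a product basis with fixed, independent and continuous randomness on each site, the fractal dimensions of any state decrease strictly once they are below one. For bounded-degree local Hamiltonians with extensive energy variance, the ground and anti-ground states have dimensions below one for every $q>0$, and are therefore multifractal. The robust non-ergodicity found in the $\beta$ ensemble [11] thus has a counterpart in the many-body systems that motivated it. Its description by a single dimension does not carry over to generic product bases.

Several questions remain open. We do not claim that the exponent $6$ in Eq. (3) is optimal, or that $\overline D_q$ has a limit as $L\to\infty$. The constants deteriorate as the randomness is removed, so clean translation-invariant models in a fixed basis are not covered. The proof uses complex rotations and does not cover bases restricted to be real. Finally, Theorem 2 gives no information at zero energy density, where $D_q\to1$ is expected for chaotic systems.

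## Appendix A: Single-site deformation

We prove Lemma 1. By left translation, we may assume that $\Omega$ is centered at the identity. Fix a smooth function $0\le\chi\le1$, not identically zero, with compact support in $\Omega$. With $M=U^\dagger\varrho U$, define

$$
|v_s\rangle=\chi(U)\sum_{t\ne s}M_{tt}M_{ts}|t\rangle,\qquad
Y_{s,\zeta}=\zeta|v_s\rangle\langle s|-\bar\zeta|s\rangle\langle v_s|,\qquad
T_{s,\zeta}(U)=Ue^{Y_{s,\zeta}(U)} .
$$

The matrix $Y_{s,\zeta}$ is anti-Hermitian, and $Y_{s,\zeta}=Y_{s,1}\operatorname{Re}\zeta+Y_{s,i}\operatorname{Im}\zeta$. We identify a matrix field $Y$ with the vector field $UY(U)$ on the group, and take divergences with respect to Haar measure.

(a) The map $T_{s,\zeta}$ is smooth in $(U,\varrho,\zeta)$ and equals the identity at $\zeta=0$. The pair $(U,\varrho)$ ranges over a compact set. For uniformly small $\varepsilon$, the map is therefore $C^1$-close to the identity and is a diffeomorphism of the group. It fixes all points outside $\Omega$, so it maps $\Omega$ onto itself. Taylor expansion gives (a), with $\alpha_s=\operatorname{div}Y_{s,1}$ and $\alpha'_s=\operatorname{div}Y_{s,i}$.

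(b) The derivative of $M_{ss}$ along $Y_{s,1}$ is $2\operatorname{Re}\langle v_s|M|s\rangle$. Integration by parts gives

$$
\gamma(\varrho)=2\int\chi\sum_{s\ne t}M_{tt}|M_{ts}|^2\,dU,
$$

which is bounded. A Hermitian matrix that is diagonal in an open set of bases is scalar. Hence $\int\chi\sum_{s\ne t}|M_{ts}|^2dU$ is a positive definite quadratic form in the traceless matrix $\varrho-\mathbb 1/d$.

If $\|\varrho-\mathbb 1/d\|_2\le1/(2d)$, then $M_{tt}\ge1/(2d)$ and the lower bound follows. On the compact set of states with $\|\varrho-\mathbb 1/d\|_2\ge1/(2d)$, the function $\gamma$ is continuous. It is strictly positive there, because $M\ge0$ and $M_{ts}\ne0$ imply $M_{tt}>0$. This proves (b).

(c) The field was chosen so that

$$
\sum_sM_{ss}Y_{s,1}=0.
$$

Indeed, the diagonal entries of this sum vanish, and its $(t,s)$ entry for $t\ne s$ is $\chi M_{ss}M_{tt}(M_{ts}-M_{st}^*)=0$. The density of $T_{s,\zeta}(U)$ is therefore

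$$
\sum_s\frac{M_{ss}}{\operatorname{Jac}T_{s,\zeta}}\circ T_{s,\zeta}^{-1}
=1-\operatorname{div}\sum_sM_{ss}Y_{s,\zeta}+O(\varepsilon^2)
=1+O(|\operatorname{Im}\zeta|+\varepsilon^2).
$$

(d) We have $\langle s|v_s\rangle=0$ and $\|v_s\|\le1$. If $v_s\neq0$, then

$$
e^{Y_{s,\zeta}}|s\rangle=\cos(\varepsilon\|v_s\|)\,|s\rangle+e^{i\varphi}\sin(\varepsilon\|v_s\|)\,\frac{|v_s\rangle}{\|v_s\|},
$$

which gives the required form with $m=\cos(\varepsilon\|v_s\|)$. If $v_s=0$, take $m=1$ and $y=0$. ∎

## Appendix B: Energy of the spectral edges

We prove Lemma 2. On each site, split operators into a multiple of the identity and a traceless part. This gives an orthogonal decomposition $H=\sum_XH_X$, where $H_X$ acts on $X$ and has zero partial trace over each site of $X$. Only non-empty subsets of the $S_a$ occur. Moreover $\|H_X\|\le C_0=2^k\Delta$ and $\operatorname{tr}H^2=\sum_X\operatorname{tr}H_X^2$.

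Join two such sets if some $S_a$ meets both. The resulting graph has degree bounded in terms of $k$ and $\Delta$. A proper coloring with boundedly many colors therefore has a class $\mathcal I$ with $\sum_{X\in\mathcal I}\operatorname{tr}H_X^2\ge c\operatorname{tr}H^2$. The sets in $\mathcal I$ are disjoint, so

$$
\rho_\pm=N^{-1}\prod_{X\in\mathcal I}\big(\mathbb 1\pm H_X/C_0\big)
$$

are density matrices. Each $S_a$ meets at most one set in $\mathcal I$. Products of two or more factors $H_X$ thus do not contribute to the energy, and

$$
\operatorname{Tr}\rho_\pm H=\pm C_0^{-1}\sum_{X\in\mathcal I}\operatorname{tr}H_X^2 .
$$

The variational principle completes the proof. ∎

## Appendix C: Decomposition into generic bases

We prove Lemma 3 by an induction modeled on the Lovász local lemma [21]; see also Ref. [22]. Let $\mathsf E_n$ denote Haar averaging over $U_n$. These operators are commuting projections. Put $b=2K^{2\Delta}$, so that $\eta b=1/(2k\Delta)$. For a set $X$ of sites define

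$$
G_X=\prod_{n\in X}(1-\eta\mathsf E_n)\,\prod_aG_a .
$$

We show by induction on $|X|$ that $G_X>0$ and that $\mathsf E_nG_X\le bG_X$ for all $n\notin X$.

Assume this for all proper subsets of $X$. Adding one site to such a subset multiplies the corresponding function pointwise by a factor in $[1-\eta b,1]$. Together with $G_\emptyset>0$, this gives $G_X>0$.

Fix $n\notin X$. Let $X_0$ be obtained from $X$ by removing the at most $k\Delta$ sites that share a set $S_a$ with $n$. Since $(1-\eta b)^{k\Delta}\ge1/2$, we have $G_{X_0}/2\le G_X\le G_{X_0}$. The function $G_{X_0}$ equals $\prod_{a:\,n\in S_a}G_a$ times a positive function independent of $U_n$. Consequently

$$
\mathsf E_nG_X\le\mathsf E_nG_{X_0}\le K^{2\Delta}G_{X_0}\le bG_X,
$$

which closes the induction.

Finally, $(1-\eta\mathsf E_n)^{-1}=(1-\eta)^{-1}\big[(1-\eta)+\eta\mathsf E_n\big]$. Hence

$$
\prod_aG_a=(1-\eta)^{-L}\prod_{n=1}^L\big[(1-\eta)+\eta\mathsf E_n\big]\,G_{\{1,\dots,L\}} .
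$$

Thus $U$ can be sampled by drawing $V$ from the density proportional to $G_{\{1,\dots,L\}}$ and then, independently at each site, replacing $V_n$ by a Haar unitary with probability $\eta$. ∎

## References

[1] J. M. Deutsch, Phys. Rev. A **43**, 2046 (1991).

[2] M. Srednicki, Phys. Rev. E **50**, 888 (1994).

[3] A. Bäcker, M. Haque, and I. M. Khaymovich, Phys. Rev. E **100**, 032117 (2019).

[4] J.-M. Stéphan, S. Furukawa, G. Misguich, and V. Pasquier, Phys. Rev. B **80**, 184421 (2009).

[5] Y. Y. Atas and E. Bogomolny, *Multifractality of eigenfunctions in spin chains*, Phys. Rev. E **86**, 021104 (2012), arXiv:1205.4541.

[6] D. J. Luitz, F. Alet, and N. Laflorencie, Phys. Rev. Lett. **112**, 057203 (2014).

[7] W. Beugeling, A. Bäcker, R. Moessner, and M. Haque, *Statistical properties of eigenstate amplitudes in complex quantum systems*, arXiv:1710.11433.

[8] J. Lindinger, A. Buchleitner, and A. Rodríguez, Phys. Rev. Lett. **122**, 106603 (2019).

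[9] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas, and M. Amini, New J. Phys. **17**, 122002 (2015).

[10] G. De Tomasi and I. M. Khaymovich, *Multifractality meets entanglement: relation for non-ergodic extended states*, arXiv:2001.03173.

[11] A. K. Das, A. Ghosh, and I. M. Khaymovich, *Robust non-ergodicity of ground state in the β ensemble*, arXiv:2311.10150.

[12] T. I. Vanhala, N. Järvelin, and T. Ojanen, *Bounding multifractality by observables*, arXiv:2501.17649.

[13] X. Turkeshi, M. Schirò, and P. Sierant, *Measuring nonstabilizerness via multifractal flatness*, arXiv:2305.11797.

[14] J. P. Keating and H. Ueberschär, *Multifractal scaling of quantum eigenfunctions in the thermodynamic limit*, arXiv:2611.08087.

[15] R. Eldan and J. R. Lee, *Regularization under diffusion and anti-concentration of the information content*, Duke Math. J. **167**, 969 (2018), arXiv:1410.3887.

[16] J. Lehec, *Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup*, Ann. Fac. Sci. Toulouse Math. **25**, 191 (2016).

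[17] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics (Cambridge University Press, 1989), p. 148.

[18] K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inf. Theory **32**, 445 (1986).

[19] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[20] A. W. Harrow and A. Montanaro, *Extremal eigenvalues of local Hamiltonians*, Quantum **1**, 6 (2017).

[21] P. Erdős and L. Lovász, in Infinite and Finite Sets (North-Holland, 1975), p. 609.

[22] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, *Domination by product measures*, Ann. Probab. **25**, 71 (1997).
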